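# How Many IV Specifications Can Be Combined for Free?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dou, Min, Wang and Zhang (2025) combine a Wald statistic from a few strong instruments with jackknife Lagrange multiplier (LM) and Anderson–Rubin (AR) statistics from one set of many instruments. Their test is optimal among tests based on these three statistics. In the same clustered, heteroskedastic model, we construct a test that is asymptotically at least as powerful and has exact asymptotic size whatever the strength of the instruments. It can also draw on a growing number $M$ of specifications. With sub-Gaussian errors, it attains the power of the best combination of any $s$ of them once $s\log(eM/s)=o(\mu^2)$, where $\mu^2$ is the identification strength of that combination. We show that this rate condition is necessary.

## 1 Introduction

An instrumental variables (IV) design rarely suggests only one instrument set. The quarter-of-birth dummies of Angrist and Krueger (1991) can be interacted with year of birth, state of birth, or both. The shares behind a shift-share instrument can be grouped by sector or period (Goldsmith-Pinkham, Sorkin and Swift, 2020).

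Dou, Min, Wang and Zhang (2025), henceforth DMWZ, show how to use two such specifications together. Their main result, Theorem 4.2, states that a linear combination of the Wald, LM and AR statistics is asymptotically efficient among tests based on these statistics, provided the low-dimensional instruments are strong. They leave two matters open. One is pooling across specifications. The other is efficient combination when both instrument sets may be weak: their Appendix A allows weak low-dimensional instruments only if the many instruments are strong.

We address both with one test and prove three results.

1. **Size.** The null rejection probability tends to the nominal level uniformly, with four moments and no identification condition (Theorem 4.1).
2. **Power.** The test matches the infeasible optimal combination in any model whose complexity is small relative to its strength (Theorem 4.2). Under the assumptions of DMWZ, it is at least as powerful as their test (Corollary 4.1).
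3. **Sharpness.** In a Gaussian design with $M$ specifications, some valid test matches the best combination of $s$ of them if and only if $s\log(eM/s)=o(\mu^2)$ (Theorem 4.3).

The test reveals clusters in random order until they certify a strong combination, and evaluates that combination on the remaining clusters. Size is protected because the split is a stopping time. Efficiency is retained because the revealed fraction vanishes whenever a strong combination can be learned.

The test is randomized. Optimality refers to combinations of the available statistics, as in DMWZ. We make no power claim when every combination is weak.

**Relation to the literature.** After DMWZ, the closest combination tests are those of Lim, Wang and Zhang (2024), Navjeevan (2023), and Huo, Wu and Guo (2026). They are robust to weak identification and combine two or three statistics from one instrument set. Kolesár, Min, Wang and Zhang (2026) treat clustered quadratic forms with many controls, a complementary direction. We are not aware of an earlier efficiency result or threshold for a growing collection of jackknife statistics.

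Several ingredients are borrowed. Split-sample IV goes back to Angrist and Krueger (1995) and Dufour and Jasiak (2001). Belloni, Chen, Chernozhukov and Hansen (2012) select sparse linear instruments, and Meng (2026) describes work by Çetin on learning a scalar AR direction from a growing dictionary. Maximizing a signal-to-noise ratio on a training sample follows Gretton et al. (2012). Ding and Yap (2026) recover efficiency with a vanishing first fold when the number of instruments is fixed. Stopping rules for a pilot sample appear in multiple testing (arXiv:2612.44988). Our model weights follow Barron, Birgé and Massart (1999), and $s\log(eM/s)$ is the usual complexity in sparse aggregation (Rigollet and Tsybakov, 2011).

**Structure of the paper.** Section 2 gives a rule of thumb and an example. Section 3 defines the test, and Section 4 states the results. Section 5 discusses implementation, and Section 6 concludes. Proofs are in the Appendix.

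**Notation.** Subscripts $g,h$ select cluster blocks. A matrix is *hollow* if its diagonal cluster blocks vanish. We write $\|\cdot\|$, $\|\cdot\|_\infty$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the Euclidean, maximum, operator and Frobenius norms. Constants $c,C>0$ do not depend on $n$. With $\mathcal N\sim N(0,1)$ and two-sided critical value $z_\alpha$, let $\mathcal P(x)=\mathbb P(|\mathcal N+x|>z_\alpha)$.

## 2 Rule of Thumb and Illustration

Measure the data in units where the error variances are of order one. Searching for the best $s$ of $M$ specifications is then free to first order when $s\log(eM/s)$ is small relative to the precision of the best combined estimator.

The gain can be large. In the *paired design*, there are no controls and each observation is its own cluster. There are groups $0,\dots,M$, each made of $K$ pairs of observations. The low-dimensional instrument $z$ indicates group 0. Specification $l\ge1$ uses the $K$ pair dummies of group $l$. Its jackknife matrix $A_l$ has entries $1/2$ linking the two members of each of these pairs, and zeros elsewhere. Reduced-form errors are independent standard normal.

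Suppose the first stage is constant on group 0, with squared norm $\mu_z^2\to\infty$. In one unknown group, each pair has common mean $\pm\sqrt{\vartheta/2}$. The first stage is zero elsewhere. Put $\nu^2=K\vartheta^2$ and assume
$$\mu_z^2+\log M\ll\nu^2\ll\min(M,K).$$
The full set of dummies is weak in the sense of Mikusheva and Sun (2022). The DMWZ test therefore reduces to the Wald test and detects deviations of order $1/\mu_z$. By Theorem 4.2 and (C.7), our test detects deviations of the smaller order $1/\nu$.

## 3 Model and Preliminaries

### 3.1 Setup

The $n$ observations form independent clusters and satisfy
$$Y=X\beta+W\gamma+e,\qquad X=W\gamma_X+\Pi+V,\qquad W'\Pi=0 .$$
The regressor $X$ is scalar. The instruments, the controls $W$ and the unknown vector $\Pi$ are nonrandom. We normalize $W'W=I$ and test $\beta=\beta_0$ against $\beta\ne\beta_0$.

Let $\Delta=\beta-\beta_0$, $x=\Pi+V$ and $y=\Delta x+e$. Define
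$$R=(y,x)\in\mathbb R^{2n},\quad m=\mathbb ER=(\Delta\Pi,\Pi),\quad \xi=R-m,\quad \Omega=\operatorname{Var}\xi,\quad \mathbb W=I_2\otimes W.$$
The block $R_g$ contains both variables for cluster $g$. In any subsample, the least-squares residuals of $(Y-X\beta_0,X)$ on $W$ equal those of $(y,x)$.

### 3.2 Test Statistics

A *candidate* is a triple $w=(a,A,B)$, where $a\in\mathbb R^n$ and $A,B$ are symmetric and hollow. Let $\|w\|^2=\|a\|^2+\|A\|_F^2+\|B\|_F^2$. For $r=(r_y,r_x)\in\mathbb R^{2n}$, define the score and the slope
$$S(w;r)=(a+Ar_x+Br_y)'r_y,\qquad D(w;r)=(a+Ar_x+Br_y)'r_x .$$
The three terms of $S$ are a low-dimensional moment, an LM numerator and an AR numerator. We have $S(w;r)=f'r+\frac12r'Hr$, with gradient $t$ at $m$, where
$$f=\binom a0,\qquad H=\begin{pmatrix}2B&A\\A&0\end{pmatrix},\qquad t=f+Hm=\binom{a+A\Pi+2\Delta B\Pi}{\Delta A\Pi}.$$
Write $D(w)=D(w;m)$. Since $H$ is hollow,
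$$\mathbb ES(w;R)=\Delta D(w),\qquad \Sigma(w):=\operatorname{Var}S(w;R)=t'\Omega t+\tfrac12\operatorname{tr}(H\Omega H\Omega).\tag{3.1}$$

A *menu* is a finite family of nonzero, nonrandom linear spaces $\mathcal W_j$ of candidates, called *models*. Model $j$ has a complexity $\kappa_j$. Let $\underline\kappa$ and $\bar\kappa$ be the smallest and largest complexities.

The leading example is the *$s$-sparse menu*. Given $d_z$ low-dimensional instruments $z$ and jackknife matrices $A_1,\dots,A_M$, it has one model for each index set $J$ of size $s$:
$$\mathcal W_J=\operatorname{span}(z)\times\operatorname{span}\{A_l\}_{l\in J}\times\operatorname{span}\{A_l\}_{l\in J},\qquad \kappa_J=d_z+2s+\log\tbinom Ms .$$
For fixed $d_z$, we have $\kappa_J\asymp s\log(eM/s)$.

For a sequence $\epsilon\to0$ fixed in Assumption 2, the *strength* of model $j$ is
$$\mu_j=\max_{w\in\mathcal W_j\setminus\{0\}}\frac{D(w)}{\sigma(w)},\qquad \sigma^2(w)=\Sigma(w)+\epsilon\|w\|^2 .$$
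Suppose a basis of $\mathcal W_j$ has slope vector $\mathbf D$ and nonsingular covariance matrix $\boldsymbol\Sigma$. At $\epsilon=0$ we get $\mu_j^2=\mathbf D'\boldsymbol\Sigma^{-1}\mathbf D$. Thus $\mathcal P(\Delta\mu_j)$ is the power of the uniformly most powerful unbiased test in the corresponding Gaussian shift experiment, which is the benchmark in Proposition 3.1 of DMWZ. The ridge term handles degenerate combinations. If $\|w\|^2\le C\Sigma(w)$ on $\mathcal W_j$, it changes $\mu_j$ only by a factor $1+O(\epsilon)$.

### 3.3 Combination Test

Let $[u]$ be the projection of $u$ onto the Euclidean ball of radius $1/\epsilon$. For $p\in(0,1]$, define
$$v_p(w;r)=\frac1p\sum_g\big\{(f+Hr/p)_g'[r_g]\big\}^2-\frac{2-p}{2p^3}\sum_{g,h}\big([r_g]'H_{gh}[r_h]\big)^2 .$$
This is a clipped and subsampled form of the dyadic variance estimator (Aronow, Samii and Assenova, 2015).

Fix a nondecreasing function $\ell:\mathbb R\to[1,\infty)$ with $\ell(u)\to\infty$ and $\ell(u)=o(u)$ as $u\to\infty$. It may grow arbitrarily slowly. Let $\mathcal T=\{2^{-k}:k\ge1,\ 2^{-k}\ge\epsilon\}$. Draw uniform variables $U_g$ on $[0,1]$ and $\mathcal N\sim N(0,1)$, independently of each other and of the data.

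1. *Train.* For $p\in\mathcal T$, let $r^p$ hold the residuals from the clusters with $U_g\le p$, and zeros elsewhere. Compute
$$\hat\sigma_p^2(w)=v_p(w;r^p)_++p\|H\|_F^2+\epsilon\|w\|^2,$$
$$\hat\mu_p=\max_j\ \max_{w\in\mathcal W_j,\ \|w\|=1}\left\{\frac{D(w;r^p/p)}{\hat\sigma_p(w)}-p^{-5}\sqrt{\kappa_j}\right\}.$$
2. *Stop.* Let $\tau$ be the smallest $p\in\mathcal T$ with $\ell(\hat\mu_p/\sqrt{\underline\kappa})\ge p^{-10}$, or $1/2$ if there is none. Let $(\hat\jmath,\hat w)$ be a measurable maximizer at $p=\tau$.
3. *Restrict.* Let $\chi$ be diagonal, with entry $\mathbf 1\{U_g>p\}/(1-p)$ on cluster $g$. Write $w^{(p)}=(\chi a,\chi A\chi,\chi B\chi)$ and set $w^\circ=\hat w^{(\tau)}$.
4. *Test.* Let $r^\circ$ hold the residuals from the clusters with $U_g>\tau$, and zeros elsewhere. Set
$$T=\frac{S(w^\circ;r^\circ)+\sqrt\epsilon\,\mathcal N}{\sqrt{v_1(w^\circ;r^\circ)_++\epsilon}},\qquad \phi_n=\mathbf 1\{|T|>z_\alpha\}.$$

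## 4 Large-Sample Theory

### 4.1 General Assumptions

**Assumption 1.**

1. The cluster sizes, the number of controls, $\|\Pi\|_\infty$ and $|\Delta|$ are at most $C$.
2. The vectors $(e_g,V_g)$ are independent and centered. Their fourth moments are at most $C$, and their covariance matrices have eigenvalues at least $1/C$.

**Assumption 2.** There are known positive sequences $\eta$ and $\theta\to0$ with the following properties, and $\epsilon=1/\log(1/\theta)$.

1. $\kappa_j\ge\dim\mathcal W_j$, $\ \sum_je^{-\kappa_j}\le1$, and $\sqrt{\bar\kappa}\,\eta\le\theta$.
2. $\max_g\|W_g\|_F\le C\eta$.
3. Every $w$ in the menu satisfies $W'a=0$, $\|a\|_\infty\le C\eta\|w\|$, and
$$\|A\|_{op}+\|A\Pi\|_\infty+\|W'A\Pi\|\le C\eta\|w\|.$$
The last bound also holds with $B$ in place of $A$.

The next assumption is used only for power. Let $\bar\mu=\max_j\mu_j$.

**Assumption 3.**

1. Either (a) $\max_g\mathbb E\exp(\|(e_g,V_g)\|^2/C)\le2$, or (b) $\sum_j\dim\mathcal W_j/\kappa_j\le1$ and $\bar\kappa\eta\le\theta$.
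2. Every $w$ in the menu satisfies $\|A\Pi\|+\|B\Pi\|\le C(1+\eta\bar\mu)\sigma(w)$.

**Remark 4.1.** Assumption 2 is a Lindeberg condition and allows $\Pi=0$. Suppose each $A_l$ satisfies
$$\|A_l\|_{op}+\|A_l\Pi\|_\infty+\|W'A_l\Pi\|\le C,\qquad \|A_l\|_F^2\ge cK.\tag{4.1}$$
We verify (4.1) under the assumptions of DMWZ in Section C.3. Suppose also that the Gram matrix of any $s$ of the matrices $A_l/\|A_l\|_F$ has eigenvalues at least $c$. By Cauchy–Schwarz, the matrix bounds in Assumption 2.3 then hold for the $s$-sparse menu with $\eta=\sqrt{s/K}$.

**Remark 4.2.** Assumption 3.1(b) covers small menus without extra moments. Assumption 3.2 holds if $\|A\Pi\|\le C\|A\|_F$, and likewise for $B$, which is the many-weak-instrument regime. Under the assumptions of DMWZ it holds at every strength.

### 4.2 Asymptotic Size and Efficiency of the Combination Test

**Theorem 4.1.** *Under Assumptions 1 and 2 and $\beta=\beta_0$, $T$ converges in distribution to $N(0,1)$. Hence $\mathbb E\phi_n\to\alpha$, uniformly over null distributions satisfying these assumptions with the same constants.*

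**Theorem 4.2.** *Suppose Assumptions 1–3 hold. Let $j=j_n$ be any sequence of models with*
$$\kappa_j\,\ell(\kappa_j/\underline\kappa)=o(\mu_j^2).\tag{4.2}$$
*Then*
$$\mathbb E\phi_n\ge\mathcal P(\Delta\mu_j)-o(1).$$
*For the $s$-sparse menu with fixed $d_z$, condition (4.2) is $s\log(eM/s)=o(\mu_j^2)$.*

The test does not use $j_n$ or $\mu_j$. The theorem covers local and fixed alternatives. When complexities differ across models, the price of adaptation is the factor $\ell$.

For the comparison with DMWZ, let $z$ be their low-dimensional instruments and $P$ the projection onto their $K$ instruments, both after partialling out $W$. A bar over a matrix denotes its block-diagonal part. Put
$$Q=(I-WW')(P-\bar P)(I-WW'),\qquad A_0=Q-\bar Q,$$
$$\mathcal W_0=\operatorname{span}(z)\times\operatorname{span}(A_0)\times\operatorname{span}(A_0).$$
Use the menu $\{\mathcal W_0\}$ with $\kappa_0=d_z+2$ and $\theta=\kappa_0\eta$. Here $\eta^2$ is $1/K$ plus the largest leverage of $(z,W)$. Let $\phi_n^*$ denote the DMWZ test.

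**Corollary 4.1.** *Suppose Assumptions 1 and 3 of DMWZ hold and $\Delta$ is bounded.*

1. *Under the null, $\mathbb E\phi_n\to\alpha$, however weak the two instrument sets are.*
2. *If $\|z'\Pi\|^2/n+\Pi'\Pi/\sqrt K\to\infty$, then $\mu_0\to\infty$ and $\mathbb E\phi_n\ge\mathcal P(\Delta\mu_0)-o(1)$. In particular, $\phi_n$ is consistent against fixed alternatives.*
3. *Under the hypotheses and local alternatives of their Theorem 4.1, A.1 or A.2, $\liminf\mathbb E\phi_n\ge\lim\mathbb E\phi_n^*$.*

*The conclusions persist for any larger menu that satisfies Assumptions 2 and 3 and keeps $\kappa_0$ bounded.*

**Remark 4.3.** Parts 1 and 2 dispense with the strong-identification and nondegeneracy conditions in Assumptions 2 and 4 of DMWZ. They also remove the restriction that $d_z=1$ or $\Pi'\Pi/K\to0$, which DMWZ impose when the low-dimensional instruments are weak.

### 4.3 The Limit of Free Efficiency Gains

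Consider the paired design with the $s$-sparse menu, so that $R\sim N((\Delta\Pi,\Pi),I_{2n})$. Let $\kappa_*=s\log(eM/s)$ and assume $\kappa_*=o(K)$. Take $\eta=K^{-1/2}$ and $\theta=\sqrt{\bar\kappa}\,\eta$. For fixed $\delta>0$ and a sequence $\mu_*\to\infty$, define
$$\mathcal H_0=\{\Delta=0,\ \|\Pi\|_\infty\le1\},\qquad \mathcal H_1=\{|\Delta|=\delta/\mu_*,\ \|\Pi\|_\infty\le1,\ \bar\mu\ge\mu_*\}.$$
Call a sequence of tests $\psi_n$ *valid* if $\limsup\sup_{\mathcal H_0}\mathbb E\psi_n\le\alpha$. These tests may use the data in any way.

**Theorem 4.3.** *A valid sequence with $\liminf\inf_{\mathcal H_1}\mathbb E\psi_n\ge\mathcal P(\delta)$ exists if and only if $\kappa_*=o(\mu_*^2)$, and then $\phi_n$ is one. If instead $\mu_*^2=o(\kappa_*)$, every valid sequence has $\limsup\inf_{\mathcal H_1}\mathbb E\psi_n\le\alpha$.*

## 5 Practical Implementation

If $v_p$ is nonnegative on a model, then $\hat\sigma_p^2$ is a positive definite quadratic form there. The inner maximization in Step 1 is then one linear solve. The $s$-sparse menu requires a search over $\binom Ms$ models.

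Inverting the test, with the same draws for every $\beta_0$, gives a confidence set whose coverage tends uniformly to $1-\alpha$. The exponents in Steps 1 and 2 were chosen to keep the proofs short and are conservative. We have not tuned them and make no finite-sample claim.

## 6 Conclusion

The efficiency of the DMWZ combination can be had without assuming that any instrument set is strong. It extends to growing collections of specifications, up to the sharp rate $s\log(eM/s)=o(\mu^2)$. Attaining this rate for large menus with only four moments remains open.

# Appendix

## A Technical Lemmas

For a vector $t$ and a symmetric hollow matrix $H$, let
$$\varsigma=\|t\|+\|H\|_F,\qquad \varrho=\|t\|_\infty+\|H\|_{op}.$$
Bounded cluster sizes give $\|t_g\|+\|H_{g\cdot}\|_F\le C\varrho$. By (3.1) and Assumption 1, $\Sigma(w)\asymp\varsigma^2$. On the menu, Assumption 2 gives $\varrho\le C\eta\|w\|\le C\eta\sigma(w)/\sqrt\epsilon$.

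Independent centered vectors $\zeta_g$ of bounded dimension are *$(q,b)$-regular*, where $b\ge1$, in either of two cases:

- $q=2$ and $\mathbb E\|\zeta_g\|^4\le b^4$;
- $q\ge2$ and $\mathbb E\exp(\|\zeta_g\|^2/b^2)\le2$.

A quantity is *negligible* if it is $O_P(\sqrt\theta\,\epsilon^{-k})$ for some fixed $k$. It remains $o_P(1)$ after multiplication by any fixed power of $1/\epsilon$. Union bounds over $\mathcal T$ use $|\mathcal T|\le1/\epsilon$ and $\sum_{p\in\mathcal T}p\le1$.

**Lemma A.1.** *If $\zeta$ is $(q,b)$-regular, then for every vector $t$ and matrix $\mathsf M$,*
$$\|t'\zeta+\zeta'\mathsf M\zeta-\mathbb E\zeta'\mathsf M\zeta\|_{L^q}\le Cb^2\{\sqrt q(\|t\|+\|\mathsf M\|_F)+q\|\mathsf M\|_{op}\}.$$

**Lemma A.2.** *Let the pairs $(\zeta_g,\Psi_g)$ be independent. Suppose $\zeta$ is $(q,b)$-regular with covariance $\Gamma$, and $\Psi=\operatorname{diag}(\Psi_g)$ is symmetric with $\|\Psi\|_{op}\le b$ and mean $\Psi_*$. Put*
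$$Q_1=(t+H\zeta)'\Psi(t+H\zeta),\qquad Q_2=\operatorname{tr}(\Psi H\Psi H).$$
*Then $\mathbb EQ_1=t'\Psi_*t+\operatorname{tr}(\Psi_*H\Gamma H)$ and $\mathbb EQ_2=\operatorname{tr}(\Psi_*H\Psi_*H)$. For $i=1,2$,*
$$\|Q_i-\mathbb EQ_i\|_{L^q}\le Cb^3(\sqrt q\,\varrho\varsigma+q\varrho^2).$$

**Lemma A.3.** *Suppose Assumption 2.1 holds, and fix a nonrandom Hilbert norm on candidates. Let $Z(w)$ be a random seminorm ($k=1$) or the absolute value of a random quadratic form ($k=2$). Let $Z_j^*$ be its maximum over the unit sphere of $\mathcal W_j$. Then $\mathbb P(\max_jZ_j^*/c_j>u)\le C/u^2$ in either of the following cases.*

*(a) $\|Z(w)\|_{L^{4\kappa_j}}\le c_j$ for all unit $w\in\mathcal W_j$.*

*(b) $\sum_j\dim\mathcal W_j/\kappa_j\le1$, and $\|Z(w)\|_{L^2}\le c_j\kappa_j^{-k/2}$ for all unit $w\in\mathcal W_j$. If $k=1$, $Z$ is the Euclidean norm of a linear map.*

**Lemma A.4.** *Under Assumption 1, let $Z=t'\xi+\frac12\xi'H\xi$ have variance $\Sigma$. Let $\sigma^2\ge\Sigma$ and $\varrho/\sigma\to0$. Then $(Z+\sqrt{\sigma^2-\Sigma}\,\mathcal N)/\sigma$ converges in distribution to $N(0,1)$.*

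**Lemma A.5.** *Suppose Assumptions 1 and 2 hold. Fix $p\in[\epsilon,1]$ and any nonrandom candidate $w$. Let*
$$\tilde r_g=\mathbf 1\{U_g\le p\}R_g,\qquad \zeta=\tilde r/p-m,\qquad \Psi_g=[\tilde r_g][\tilde r_g]'/p.$$
*Then $v_p(w;\tilde r)=Q_1-(1/p-1/2)Q_2$, and its mean is $\Sigma+\mathcal B_+-\mathcal B_-+O(\epsilon\Sigma)$, where*
$$\mathcal B_+=\sum_g(t_g'm_g)^2\le C\min\{\|t\|^2,\ \Delta^2(\|t\|^2+\|A\Pi\|^2)\},$$
$$\mathcal B_-=\tfrac12\sum_{g,h}(m_g'H_{gh}m_h)^2\le C\Delta^2\|H\|_F^2 .$$
*If $r_g=\mathbf 1\{U_g\le p\}(R_g-\mathbb W_g\hat\gamma)$ for any vector $\hat\gamma$, then, with $Z=\|t+H\zeta\|+\|H\|_F$,*
$$|v_p(w;r)-v_p(w;\tilde r)|\le C\epsilon^{-6}(1+\|\hat\gamma\|^2)(\eta Z^2+\varrho Z).\tag{A.1}$$

**Lemma A.6.** *Suppose Assumptions 1 and 2 hold, and let $t^{(p)},H^{(p)}$ correspond to $w^{(p)}$. Uniformly over $p\in\mathcal T$ and nonzero $w$ in the menu:*

1. *With probability tending to one, $W$ has full column rank on both $\{U_g\le p\}$ and $\{U_g>p\}$. The least-squares coefficients $\hat\gamma$ of $R$ on $\mathbb W$ in these subsamples satisfy $p\|\hat\gamma\|=O_P(1)$.*
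2. *$(\|t^{(p)}\|_\infty+\|H^{(p)}\|_{op}+\|\mathbb W't^{(p)}\|)/\|w\|$ is negligible.*
3. *$\|t^{(p)}-t\|^2+\|H^{(p)}-H\|_F^2\le(Cp+o_P(1))\sigma^2(w)$.*

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

Separate the linear part, the diagonal blocks and the off-diagonal blocks. Their variances are at most $b^2\|t\|^2$, $b^4\|\mathsf M\|_F^2$ and $2b^4\|\mathsf M\|_F^2$. This settles the fourth-moment case.

In the sub-Gaussian case, Hoeffding's and Bernstein's inequalities handle the first two parts. Pad the blocks to a common dimension. The third part is then a bounded number of sums $\sum_{g\ne h}\mathsf M_{gh}^{kl}\zeta_{gk}\zeta_{hl}$, one for each pair of positions $(k,l)$.

Let $I$ contain each cluster independently with probability $1/2$. Each sum equals $4\mathbb E_I$ of its restriction to $g\in I$, $h\notin I$. For fixed $I$, this is a quadratic form in independent scalars whose coefficients form a submatrix of $\mathsf M$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1), its absolute value exceeds $u$ with probability at most
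$$2\exp\left(-c\min\left\{\frac{u^2}{b^4\|\mathsf M\|_F^2},\ \frac{u}{b^2\|\mathsf M\|_{op}}\right\}\right).$$
Integrate the tail and apply Minkowski's inequality over $I$. ∎

### B.2 Proof of Lemma A.2

Write $Q_1=Z_0+Z_1+Z_2+Z_3$, where
$$Z_0=t'\Psi t+\operatorname{tr}(\Psi H\Gamma H),\qquad Z_1=2t'\Psi H\zeta,$$
$$Z_2=\sum_h\operatorname{tr}\{(H\Psi H)_{hh}(\zeta_h\zeta_h'-\Gamma_h)\},\qquad Z_3=\sum_{h\ne k}\zeta_h'(H\Psi H)_{hk}\zeta_k .$$
Since $H$ is hollow, each term of $Z_1,Z_2,Z_3$ pairs $\Psi_g$ with centered functions of other clusters. Likewise, $Q_2$ pairs only distinct clusters. This gives the means.

Changing one $\Psi_g$ changes $Z_0$ or $Q_2$ by at most $c_g=Cb^3(\|t_g\|^2+\|H_{g\cdot}\|_F^2)$. By the bounded differences inequality, their centered $L^q$ norms are at most $C(q\sum_gc_g^2)^{1/2}\le Cb^3\sqrt q\,\varrho\varsigma$.

Take $I$ as in Section B.1, and let $\Psi_I$ keep only the blocks in $I$. Form $Z_i^I$ from $Z_i$ by using $\Psi_I$ and keeping only the $\zeta$-indices outside $I$. Then $Z_i=4\mathbb E_IZ_i^I$ for $i=1,2$, and $Z_3=8\mathbb E_IZ_3^I$. Given $(I,\Psi_I)$, Lemma A.1 applies, with
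$$\|H\Psi_It\|+\|H\Psi_IH\|_F\le b\varrho\varsigma,\qquad \|H\Psi_IH\|_{op}\le b\varrho^2 .$$
Keeping or deleting diagonal blocks at most doubles these norms. Minkowski's inequality finishes the proof. ∎

### B.3 Proof of Lemma A.3

(a) Take a $1/4$-net of the unit sphere of $\mathcal W_j$ with at most $9^{\kappa_j}$ points. Then $Z_j^*$ is at most twice the maximum over the net. For $u^4\ge144e$, Markov's inequality gives
$$\mathbb P(Z_j^*>uc_j)\le(144/u^4)^{\kappa_j}\le e^{-\kappa_j}\,144e/u^4 .$$
Sum over $j$.

(b) Expand in an orthonormal basis, using polarization if $k=2$. This gives $\mathbb EZ_j^{*2}\le c_j^2(\dim\mathcal W_j/\kappa_j)^k$. Apply Markov's inequality and sum over $j$. ∎

### B.4 Proof of Lemma A.4

This is a central limit theorem of de Jong's (1987) type. Replace the $\xi_g$ one at a time by Gaussian vectors with the same covariances. The variable $Z$ is affine in $\xi_g$, and its coefficient $t_g+(H\xi)_g$ is independent of $\xi_g$. For fixed $u$, the total change in $\mathbb Ee^{iuZ/\sigma}$ is therefore at most
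$$C|u|^3\sigma^{-3}\sum_g(\|t_g\|^2+\|H_{g\cdot}\|_F^2)^{3/2}\le C|u|^3\varrho/\sigma .$$
In the Gaussian case, diagonalization gives $Z/\sigma=\sum_k\{c_kN_k+\lambda_k(N_k^2-1)\}$. Here the $N_k$ are independent standard normal and $\max_k|\lambda_k|\le C\varrho/\sigma$. The log characteristic function is
$$\sum_k\left\{-\tfrac12\log(1-2iu\lambda_k)-iu\lambda_k-\frac{u^2c_k^2}{2(1-2iu\lambda_k)}\right\}=-\frac{u^2\Sigma}{2\sigma^2}+o(1).$$
The independent normal term supplies the remaining variance. ∎

### B.5 Proof of Lemma A.5

The identity for $v_p$ follows from $f+H\tilde r/p=t+H\zeta$. Let $\Xi=\Omega+\operatorname{diag}(m_gm_g')$. Then $\Gamma=\Omega+(1/p-1)\Xi$, and bounded fourth moments give $\|\Psi_*-\Xi\|_{op}\le C\epsilon^2$. By Lemma A.2,
$$\mathbb Ev_p=t'\Xi t+\operatorname{tr}(\Xi H\Omega H)-\tfrac12\operatorname{tr}(\Xi H\Xi H)+O(\epsilon^2\varsigma^2/p).$$
Expanding $\Xi$ gives the stated mean. The bounds on $\mathcal B_\pm$ use $\|\Pi\|_\infty\le C$ and three facts: $m_y=\Delta\Pi$, $t_x=\Delta A\Pi$, and the lower right block of $H$ is zero.

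Projection onto a ball is 1-Lipschitz. Replacing $\tilde r$ by $r$ therefore changes $\Psi$ by at most $C\epsilon^{-2}\eta\|\hat\gamma\|$ in operator norm. It changes $t+H\zeta$ by at most $\|H\|_{op}\|\hat\gamma\|/\epsilon$. Both versions of $\Psi$ have norm at most $\epsilon^{-3}$. Substitution into $Q_1$ and $Q_2$ gives (A.1). ∎

### B.6 Proof of Lemma A.6

*Part 1.* Let $\chi_g$ be either $\mathbf 1\{U_g\le p\}/p$ or $\mathbf 1\{U_g>p\}/(1-p)$. Then
$$\mathbb E\|W'\chi W-I\|_F^2\le p^{-1}\sum_g\|W_g\|_F^4\le C\eta^2/\epsilon,\qquad \mathbb E\|\mathbb W'(\chi R-m)\|^2\le C/p .$$
Since $\mathbb W'm=0$, we have $\hat\gamma=(\mathbb W'\chi\mathbb W)^{-1}\mathbb W'(\chi R-m)$. Apply Markov's inequality and sum over $\mathcal T$.

*Part 2.* Take $\chi$ from Step 3 of the test, and let $\|w\|=1$. With $\zeta=(\chi-I)m$, we have $t^{(p)}=\chi(t+H\zeta)$ and $H^{(p)}=\chi H\chi$. Thus $\|H^{(p)}\|_{op}+\|\chi t\|_\infty\le C\eta$.

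The variables $\chi_g-1$ are centered and bounded by one. For $q=4\kappa_j$, Lemma A.1 gives
$$\mathbb E\|H\zeta\|_\infty^q\le\sum_i(C\sqrt q\,\|H_{i\cdot}\|)^q\le(C\sqrt q)^q\eta^{q-2},$$
where $i$ runs over rows. The $L^q$ norm is thus at most $Cq^{1/q}(\sqrt q\,\eta)^{1-2/q}\le C\sqrt\theta$.

For a column $u$ of $\mathbb W$,
$$u't^{(p)}=u't+\sum_g(\chi_g-1)\{u_g't_g+(Hu)_g'm_g\}+\sum_{g\ne h}(\chi_g-1)(\chi_h-1)\,u_g'H_{gh}m_h .$$
Assumption 2 bounds the constant and the norm of the linear coefficients by $C\eta$. The coefficient matrix has Frobenius norm at most $C\eta$ and operator norm at most $C\eta^2$. Lemma A.1 gives $\|u't^{(p)}\|_{L^q}\le C\theta$. Now use Lemma A.3(a) and a union bound over $\mathcal T$.

*Part 3.* The left side is at most a constant times
$$\|(\chi-I)t\|^2+\|(\chi-I)H\|_F^2+\|H\zeta\|^2 .$$
This is a nonnegative quadratic form in the variables $\chi_g-1$, whose variances are at most $2p$. Its matrix has trace at most $C\varsigma^2$ and operator norm at most $C\varrho^2$, hence Frobenius norm at most $C\varrho\varsigma$. Its mean is at most $Cp\sigma^2(w)$. By Lemmas A.1 and A.3(a), its deviation divided by $\sigma^2(w)$ is uniformly negligible. ∎

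## C Proofs of Main Results

### C.1 Proof of Theorem 4.1

We allow any bounded $\Delta$ for later use. Let $\mathcal G$ be generated by all the $U_g$, by $\tau$, and by the data in the clusters with $U_g\le\tau$. Given the $U_g$, the event $\{\tau=p\}$ depends only on the clusters with $U_g\le p$. Hence, given $\mathcal G$, the candidate $w^\circ$ is fixed and the remaining clusters keep their original independent laws. The candidate $w^\circ$ involves only those clusters.

Mark quantities belonging to $w^\circ$ with a circle, but put $\sigma^{\circ2}=\Sigma^\circ+\epsilon$. By Lemma A.6(2), $(\varrho^\circ+\|\mathbb W't^\circ\|)/\sigma^\circ$ is negligible. Apply Lemma A.4 along subsequences on which this ratio tends to zero almost surely. It shows that the conditional distribution function of
$$Z_n=\{S(w^\circ;R)-\Delta D^\circ+\sqrt\epsilon\,\mathcal N\}/\sigma^\circ$$
converges uniformly to that of $N(0,1)$, in probability.

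Partialling out the controls changes the score by
$$-\hat\gamma'\mathbb W'(t^\circ+H^\circ\xi)+\tfrac12\hat\gamma'\mathbb W'H^\circ\mathbb W\hat\gamma .$$
Here $\|\hat\gamma\|=O_P(1/\epsilon)$ and $\mathbb E(\|\mathbb W'H^\circ\xi\|^2\mid\mathcal G)\le C\varrho^{\circ2}$. The change is therefore $o_P(\sigma^\circ)$.

Next apply Lemmas A.2 and A.5 conditionally, with $p=1$, $q=2$ and $b=C\epsilon^{-2}$. In (A.1), $Z=O_P(\sigma^\circ)$ by Markov's inequality. We obtain
$$v_1(w^\circ;r^\circ)=\Sigma^\circ+\mathcal B_+^\circ-\mathcal B_-^\circ+o_P(\sigma^{\circ2}).\tag{C.1}$$
Writing $\hat\sigma^\circ$ for the denominator of $T$,
$$T=\frac{\sigma^\circ}{\hat\sigma^\circ}\left(Z_n+\frac{\Delta D^\circ}{\sigma^\circ}+o_P(1)\right).\tag{C.2}$$
Under the null, $\mathcal B_\pm^\circ=0$, so $T=Z_n+o_P(1)$. The sequence of distributions was arbitrary, which gives uniformity. ∎

### C.2 Proof of Theorem 4.2

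It suffices to argue along subsequences. Write $\mu=\mu_j$, $\kappa=\kappa_j$ and $\Lambda=1+\eta\bar\mu$. We may assume that either $\eta\bar\mu\le1$ for all $n$, or $\eta\bar\mu>1$ for all $n$.

In the second case, replace $j$ by a model attaining $\bar\mu$. This strengthens the conclusion. It also gives $\sqrt\kappa\le\theta/\eta\le\theta\mu$, which we use in place of (4.2). In both cases,
$$\kappa=o(\mu^2),\qquad \Lambda\le2(1+\eta\mu).$$

**Step 1: Slopes.** We show that there is $\mathcal E=O_P(1)$ such that, for all $p\in\mathcal T$, all $i$ and all $w\in\mathcal W_i$,
$$|D(w;r^p/p)-D(w)|+|D(w^{(p)})-D(w)|\le\mathcal E\,p^{-4}(\sqrt{\kappa_i}+\theta\mu)\,\sigma(w).\tag{C.3}$$
For any $\zeta$, we have $D(w;m+\zeta)-D(w)=t_D'\zeta+\frac12\zeta'H_D\zeta$, where
$$t_D=\binom{B\Pi}{a+2A\Pi+\Delta B\Pi},\qquad H_D=\begin{pmatrix}0&B\\B&2A\end{pmatrix}.$$
Assumption 3.2 gives $\|t_D\|\le C\Lambda\sigma$. Also $\|H_D\|_F\le C\sigma$ and $\|H_D\|_{op}\le C\eta\sigma/\sqrt\epsilon$.

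Take $q=4\kappa_i$ under Assumption 3.1(a), and $q=2$ under (b). Both $\zeta=\tilde r/p-m$ and $\zeta=(\chi-I)m$ are $(q,C/p)$-regular. For either choice, apply Lemma A.1 to the slope and to $\zeta'H_D^2\zeta$. This gives
$$\|D(w;m+\zeta)-D(w)\|_{L^q}\le Cp^{-2}\sqrt q\,\Lambda\sigma,\qquad \big\|\,\|H_D\zeta\|\,\big\|_{L^q}\le Cp^{-1}\sqrt q\,\sigma .$$
Use Lemma A.3 with the norm $\sigma$ and with $u/\sqrt p$ in place of $u$, and sum over $\mathcal T$. Uniformly, the two quantities are $O_P(1)p^{-5/2}\sqrt{\kappa_i}\Lambda\sigma$ and $O_P(1)p^{-3/2}\sqrt{\kappa_i}\sigma$.

By Lemma A.6(1), $d:=\|r^p-\tilde r\|/p=O_P(1)p^{-2}$. Using residuals changes the training slope by at most $(\|t_D\|+\|H_D\zeta\|)d+\|H_D\|_{op}d^2$. Finally, $D(w^{(p)})=D(w;\chi m)$ and $\sqrt{\kappa_i}\Lambda\le2(\sqrt{\kappa_i}+\theta\mu)$. This proves (C.3).

**Step 2: Variances.** Apply Lemmas A.2 and A.3 with the same $q$ and with $b=C\epsilon^{-3}$. The deviations $|Q_k-\mathbb EQ_k|/\sigma^2(w)$, $k=1,2$, are uniformly negligible. This uses $\sqrt{\bar\kappa}\eta\le\theta$ in case (a) and $\bar\kappa\eta\le\theta$ in case (b).

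The same argument with $\Psi=I$ shows that $Z^2=O_P(1/\epsilon)\sigma^2(w)$ uniformly in (A.1). Hence, uniformly in $p$ and $w$,
$$v_p(w;r^p)=\Sigma(w)+\mathcal B_+-\mathcal B_-+o_P(1)\sigma^2(w).\tag{C.4}$$
Let $k_p(w)=\hat\sigma_p(w)/\sigma(w)$. For $0<c\le1$, we have $\hat\sigma_p^2\ge cp(v_p+\epsilon\|w\|^2)+p\|H\|_F^2$. Choose $c$ so that $c\mathcal B_-\le\|H\|_F^2$. Then, with probability tending to one and a new constant $c$,
$$c\sqrt p\le k_p(w)\le C\quad\text{for all }p\text{ and }w.\tag{C.5}$$

**Step 3: The stopping time.** Let $w^*$ attain $\mu$. For a fixed dyadic $p$, (C.3) and (C.5) at $w^*$ give $\hat\mu_p\ge c\mu$ with probability tending to one. Since $\mu/\sqrt{\underline\kappa}\to\infty$, the stopping inequality then holds at $p$. Thus $\tau\to0$ in probability, and the stopping inequality holds at $\tau$ with probability tending to one. Lemma A.6(3) now gives $\sigma^\circ/\sigma(\hat w)\to1$ in probability.

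Let $\mu_+=\max(\mu,\hat\mu_\tau)$. We claim that $\tau^{-5}\sqrt\kappa=o_P(\mu_+)$. If $\sqrt\kappa\le\theta\mu$, this follows from $\tau\ge\epsilon$. Otherwise, use (4.2) and the inequality $\mu_+/\sqrt{\underline\kappa}\le\max(\mu_+^2/\kappa,\ \kappa/\underline\kappa)$:
$$\tau^{-10}\kappa\le\kappa\,\ell(\mu_+/\sqrt{\underline\kappa})\le\kappa\,\ell(\mu_+^2/\kappa)+\kappa\,\ell(\kappa/\underline\kappa)=o_P(\mu_+^2).$$

**Step 4: The selected candidate.** Evaluate the criterion at $w^*$. By (C.3), (C.5) and Step 3, $\hat\mu_\tau\ge\mu/k_\tau(w^*)-o_P(\mu_+)$. Since $k_\tau\le C$, it follows that $\hat\mu_\tau\ge(1-o_P(1))\mu/k_\tau(w^*)$.

At the maximizer, the same bounds give
$$\hat\mu_\tau\le\frac{D^\circ}{\hat\sigma_\tau(\hat w)}+(C\mathcal E\tau^{-9/2}-\tau^{-5})\sqrt{\kappa_{\hat\jmath}}+C\mathcal E\epsilon^{-9/2}\theta\mu .$$
The middle term is negative with probability tending to one, and the last is $o_P(\mu)$. Therefore
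$$\frac{D^\circ}{\sigma^\circ}\ge(1-o_P(1))\,k_\tau(\hat w)\hat\mu_\tau\ge(1-o_P(1))\,\frac{k_\tau(\hat w)}{k_\tau(w^*)}\,\mu .\tag{C.6}$$

**Step 5: Power.** Along a further subsequence, one of three cases holds.

*Case 1: $\Delta\mu$ is bounded.* Then $\Delta\Lambda\to0$, so $\mathcal B_\pm=o(\sigma^2(w))$ uniformly on the menu. By (C.4), $k_\tau\to1$ uniformly in probability. By Lemma A.6(3), $\mathcal B_\pm^\circ=o_P(\sigma^{\circ2})$ as well. Equations (C.1), (C.2) and (C.6) give
$$\mathbb E\phi_n=\mathbb E\,\mathcal P(\Delta D^\circ/\sigma^\circ)+o(1)\ge\mathcal P(\Delta\mu)-o(1).$$

*Case 2: $|\Delta|\mu\to\infty$ and $\Delta\to0$.* Now $\mathcal B_-=o(\sigma^2(w))$ uniformly, so $k_\tau(\hat w)\ge1/2$ with probability tending to one. By (C.6), $|\Delta|D^\circ/\sigma^\circ\to\infty$ in probability.

*Case 3: $|\Delta|\ge c$.* Since $\ell(u)=o(u)$, the stopping inequality gives $\hat\mu_\tau\ge\tau^{-10}$ with probability tending to one. By (C.5) and the first inequality of (C.6), again $|\Delta|D^\circ/\sigma^\circ\to\infty$ in probability.

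In Cases 2 and 3, (C.1) gives $\hat\sigma^\circ/\sigma^\circ=O_P(1)$. Hence $\mathbb E\phi_n\to1$ by (C.2). ∎

### C.3 Proof of Corollary 4.1

**Step 1: Assumptions.** Assumption 1 of DMWZ implies our Assumption 1 and vanishing leverage of $(z,W)$. Write $\hat\Pi=Q\Pi$. Their Assumption 3 gives $K\to\infty$ and
$$\|P-\bar P\|_F^2\asymp K,\quad \|\hat\Pi\|_\infty\le C,\quad \|\hat\Pi\|\asymp\|\Pi\|,\quad \Pi'(P-\bar P)\Pi\ge c\|\Pi\|^2 .$$
The matrix $Q-(P-\bar P)$ has bounded rank and bounded operator norm. Its block-diagonal part is $\bar Q$, and its remaining part is $A_0-(P-\bar P)$. Both therefore have bounded Frobenius norm.

It follows that $\|\bar Q\Pi\|\le C$. Since $A_0\Pi=\hat\Pi-\bar Q\Pi$ and $W'\hat\Pi=0$, condition (4.1) holds. This verifies Assumptions 2 and 3.1(b), and proves part 1.

Let $P_z$ project onto $z$. The candidates $(P_z\Pi,0,0)$ and $(0,A_0,0)$ give
$$\mu_0\ge c\,\frac{\|z'\Pi\|}{\sqrt n},\qquad \mu_0\ge c\,\frac{\|\Pi\|^2}{\|\Pi\|+\sqrt K}-C .$$
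The second bound implies $\|\Pi\|\le C(\sqrt K+\mu_0)$. Thus $\|A_0\Pi\|\le C(1+\eta\mu_0)\|A_0\|_F$, which gives Assumption 3.2. Part 2 follows from the two bounds and Theorem 4.2.

**Step 2: Comparison.** The leading terms of the three DMWZ statistics are
$$Z_1=\frac{\acute\Pi'e}{\lambda_1},\qquad Z_2=\frac{\hat\Pi'e+V'(P-\bar P)e}{\lambda_2},\qquad Z_3=\frac{e'(P-\bar P)e}{\lambda_3}.$$
Here $\acute\Pi\in\operatorname{span}(z)$ is nonrandom, and each $\lambda_i$ is the standard deviation of its numerator. Thus $\lambda_1\asymp\|\acute\Pi\|$, $\lambda_2\asymp\|\Pi\|+\sqrt K$ and $\lambda_3\asymp\sqrt K$.

The hypotheses of their Theorem 4.1 say that $\operatorname{Var}(Z_1,Z_2,Z_3)$ has a nonsingular limit $\mathbf V$, that $\Delta=\delta d_n$ with $d_n\to0$, and that
$$d_n\big(\acute\Pi'\Pi/\lambda_1,\ \Pi'(P-\bar P)\Pi/\lambda_2,\ 0\big)'\to\mathbf a\ne0 .$$
The limiting power of $\phi_n^*$ is then $\mathcal P(\delta\sqrt{\mathbf a'\mathbf V^{-1}\mathbf a})$.

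The second coordinate gives $d_n\|\Pi\|^2\le C(\|\Pi\|+\sqrt K)$. Treating $\|\Pi\|\le\sqrt K$ and $\|\Pi\|>\sqrt K$ separately, we get $d_n\|\Pi\|=o(\sqrt K)$. Hence also $d_n^2\|\Pi\|^2=o(\sqrt K)$.

Take $w_1=(\acute\Pi,0,0)/\lambda_1$, $w_2=(0,A_0,0)/\lambda_2$ and $w_3=(0,0,A_0)/\lambda_3$. These have bounded norms. The preceding bounds and Step 1 give
$$S(w_i;R)-\mathbb ES(w_i;R)-Z_i\to0\ \text{ in }L^2,\qquad d_nD(w_i)\to\mathbf a_i .$$
For $w=\sum_i(\mathbf V^{-1}\mathbf a)_iw_i$, both $d_nD(w)$ and $\sigma^2(w)$ tend to $\mathbf a'\mathbf V^{-1}\mathbf a$. Thus $\liminf d_n^2\mu_0^2\ge\mathbf a'\mathbf V^{-1}\mathbf a$, and Theorem 4.2 gives the comparison.

For their Theorem A.1, replace $\acute\Pi$ by $z$, so that $\mathbf a_1=0$. For their Theorem A.2, omit $w_1$. In a larger menu with bounded $\kappa_0$, condition (4.2) for $\mathcal W_0$ is still $\mu_0\to\infty$. ∎

### C.4 Proof of Theorem 4.3

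**Sufficiency.** For $A=\sum_lc_lA_l$, we have $\|A\|_{op}=\max_l|c_l|/2$ and $\|A\|_F^2=K\sum_lc_l^2/2$. Each row has at most one nonzero entry, so $\|A\Pi\|_\infty\le\|A\|_{op}$ and $\|A\Pi\|\le\|A\|_F$. Assumptions 1–3 therefore hold uniformly. Apply Theorems 4.1 and 4.2.

**Necessity.** Pass to a subsequence with $\kappa_*\ge c_0\mu_*^2$. Then $\mu_*^2=o(K)$ and $M\ge\kappa_*\to\infty$.

**Step 1: A prior.** Fix $\rho\in(0,1/4)$ and $\omega\in(0,1/2]$. Put $k=\min(s,\lfloor\rho M\rfloor)$. Then $k\log(M/k)\ge c_\rho\kappa_*$ for some $c_\rho>0$. This follows from $M/s\ge e$ if $k=s$, and from $k\ge\rho M/2$ otherwise. Set
$$\mu_z^2=(1-\omega)\mu_*^2,\qquad \nu^2=kK\vartheta^2=3\omega\mu_*^2,$$
so that $\vartheta\to0$.

Let $\Pi$ equal $\mu_z/\sqrt{2K}$ on group 0. Choose a set $J$ of $k$ of the other groups uniformly at random. Give each pair in these groups the common mean $\pm\sqrt{\vartheta/2}$, with independent fair signs. Set $\Pi=0$ elsewhere.

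Let $a$ be the part of $\Pi$ on group 0, and take $w=(a,\vartheta\sum_{l\in J}A_l,0)$. By (3.1),
$$D(w)=\|w\|^2=\mu_z^2+\nu^2/2,\qquad \Sigma(w)=\mu_z^2+\nu^2/2+(1+\Delta^2)\vartheta\nu^2/4 .\tag{C.7}$$
Thus $\bar\mu^2\ge(1+\omega/2-o(1))\mu_*^2$. With equal mass on $\Delta=\pm\Delta_*$, where $\Delta_*=\delta/\mu_*$, the prior is eventually supported on $\mathcal H_1$. With $\Delta=0$, it is eventually supported on $\mathcal H_0$.

**Step 2: The likelihood ratio.** Let $\bar x,\bar y,\pi$ collect the pair sums of $x,y,\Pi$ in groups $1,\dots,M$, divided by $\sqrt2$. Put $N=z'y/\|z\|$ and $\delta_0=\delta\sqrt{1-\omega}$. The likelihood ratio of the two mixtures is
$$\mathcal L=\tfrac12\sum_\pm e^{\pm\delta_0N-\delta_0^2/2}\mathcal L_\pm,\qquad \mathcal L_\pm=\int e^{\pm\Delta_*\pi'\bar y-\Delta_*^2\|\pi\|^2/2}\,\mathbb P(d\pi\mid\bar x).$$
All expectations below are under the null mixture. There $N$ is standard normal and independent of $(\mathcal L_+,\mathcal L_-)$. Moreover,
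$$\mathbb E\mathcal L_\pm=1,\qquad \mathbb E\mathcal L_\pm^2=\mathbb E\exp(\Delta_*^2\,\pi_1'\pi_2),$$
where $(J_1,\pi_1)$ and $(J_2,\pi_2)$ are independent draws from the posterior given $\bar x$.

Condition on $(\bar x,J_1,J_2)$. For pairs $i$ in the groups $J_1\cap J_2$, the products $\pi_{1i}\pi_{2i}$ are independent and take values $\pm\vartheta$. Their means are $\vartheta\tanh^2(\sqrt\vartheta\,\bar x_i)\le\vartheta^2\bar x_i^2$. With $b=\Delta_*^2\nu^2=3\omega\delta^2$, Hoeffding's lemma gives
$$\mathbb E\mathcal L_\pm^2\le e^{b\Delta_*^2/2}\,\mathbb Ee^{bG},\qquad G=\frac1{kK}\sum_{i\text{ in groups }J_1\cap J_2}\bar x_i^2 .$$
Let $G_1\ge G$ be the same expression with $J_1$ in place of $J_1\cap J_2$. The pair $(\bar x,J_1)$ has the law of $(\bar x,J)$. Hence $G_1$ is an average of $kK$ independent squared $N(\sqrt\vartheta,1)$ variables. It tends to one in probability, and each fixed exponential moment is eventually bounded.

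The average of $\bar x_i^2$ within each group of $J_1$ also tends to one in $L^1$. So $\mathbb EG\le\mathbb E|J_1\cap J_2|/k+o(1)$. Using $e^{bG}-1\le bGe^{bG_1}$, we obtain
$$\operatorname{Var}\mathcal L_\pm\le be^b\,\mathbb E|J_1\cap J_2|/k+o(1).\tag{C.8}$$

**Step 3: The overlap.** The mixture $\frac12N(\sqrt\vartheta,1)+\frac12N(-\sqrt\vartheta,1)$ has $\chi^2$ divergence $\cosh\vartheta-1$ from $N(0,1)$. Its Kullback–Leibler divergence is therefore at most $\log\cosh\vartheta\le\vartheta^2/2$. By data processing, the mutual information satisfies
$$I(J_1;J_2)\le I(J;\bar x)\le\nu^2/2 .$$
For independent uniform $k$-sets $J,J'$, comparison with sampling with replacement (Hoeffding, 1963, Theorem 4) gives $\log\mathbb Ee^{u|J\cap J'|}\le k^2e^u/M$.

Apply the Donsker–Varadhan inequality $\mathbb E_{\mathbb P}h\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^h$. Take $\mathbb P$ to be the law of $(J_1,J_2)$, $\mathbb Q$ the product of its marginals, and $h=u|J_1\cap J_2|$ with $u=\frac12\log(M/k)$. This yields
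$$\frac{\mathbb E|J_1\cap J_2|}k\le\frac{\nu^2}{k\log(M/k)}+2\sqrt\rho\le\frac{3\omega\mu_*^2}{c_\rho\kappa_*}+2\sqrt\rho .\tag{C.9}$$

**Step 4: The power bound.** Let $\lambda=e^{-\delta_0^2/2}\cosh(\delta_0z_\alpha)$, and define
$$\Phi(l_+,l_-)=\mathbb E\Big(\tfrac12\sum_\pm l_\pm e^{\pm\delta_0N-\delta_0^2/2}-\lambda\Big)_+ .$$
Then $\lambda\alpha+\Phi(1,1)=\mathcal P(\delta_0)$.

At $(1,1)$, the expression in parentheses has two simple zeros in $N$, at $\pm z_\alpha$. By the implicit function theorem, $\Phi$ has bounded second derivatives near $(1,1)$, uniformly for $\delta_0\in[\delta/\sqrt2,\delta]$. It is also globally Lipschitz. It therefore lies below its tangent plane at $(1,1)$ plus $C\|l-(1,1)\|^2$.

The average power of a valid test is thus
$$\mathbb E\psi_n\mathcal L\le\lambda\,\mathbb E\psi_n+\mathbb E\Phi(\mathcal L_+,\mathcal L_-)\le\mathcal P(\delta_0)+C\sum_\pm\operatorname{Var}\mathcal L_\pm+o(1).$$
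Also $\mathcal P(\delta_0)\le\mathcal P(\delta)-c\omega$. By (C.8) and (C.9), the average power is at most
$$\mathcal P(\delta)-\omega\left\{c-C\sqrt\rho-\frac{C\omega}{c_\rho c_0}\right\}+o(1),$$
where $c$ and $C$ depend only on $(\alpha,\delta)$. Choose $\rho$ small and then $\omega$ small, so that the term in braces is positive. This proves necessity.

Finally, suppose $\mu_*^2=o(\kappa_*)$. Steps 1–3 remain valid with $\omega=1$, and then $\mathcal L=(\mathcal L_++\mathcal L_-)/2$. By (C.8) and (C.9), $\operatorname{Var}\mathcal L\le C\sqrt\rho+o(1)$. Hence $\mathbb E\psi_n\mathcal L\le\alpha+C\rho^{1/4}+o(1)$. Letting $\rho\downarrow0$ completes the proof. ∎
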